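# Minimax Damage of a Covert Adversary in Quickest Change Detection with Correlated Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A constant drift added to a Brownian motion can inflict damage of order $\sqrt\gamma$ against a detector whose average time to false alarm is $\gamma$. We study what replaces this square-root law when the noise is a continuous Gaussian process with stationary increments and the attack is any continuous nondecreasing path, unknown to the detector. Under a regularity condition on the spectrum, the minimax damage in Lorden's sense has the order of the expected maximum of the noise on $[0,\gamma]$, which is an entropy integral. For regular spectra asymptotic to a multiple of $|\lambda|^\alpha$ at zero, the damage has order $\gamma^{(1-\alpha)/2}$, $\log\gamma$ or $\sqrt{\log\gamma}$ according as $|\alpha|<1$, $\alpha=1$ or $\alpha>1$. We find the leading constant in the last two cases. For moving averages with a nonnegative nonincreasing kernel, an explicit formula gives the damage up to universal constants, and is asymptotically exact when the energy of the kernel is slowly varying. In these exact cases, advance knowledge of the noise doubles the damage, and covert constant drifts achieve a vanishing fraction of it.

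## I. Introduction

Quickest change detection asks how soon a change in an observed process can be noticed when false alarms must be rare. In Lorden's formulation [3], one minimizes the worst-case average detection delay while keeping the average time to false alarm (AT2FA) above a level $\gamma$. For a known drift appearing in a Brownian motion, the CuSum procedure is optimal [4].

An adversary who causes the change can tailor it to $\gamma$. This idea passed from covert communication [5] to sequential detection in [6]. Ramtin, Nain and Towsley [1] call an adversary covert when the optimal delay is $\Theta(\gamma)$, and define damage as drift times delay. For constant drifts in Brownian noise, they show that the largest damage is $\Theta(\sqrt\gamma)$ and that a covert drift attains this order. A discrete-time counterpart is given in [2], and a fixed-horizon square-root law for Markov decision processes in [7].

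The underlying question is how much can be injected into a monitored system before the best detector reacts. To answer it one must let the adversary choose the shape of the attack and conceal that choice. One must also allow the noise to have memory. Network traffic is commonly modeled by fractional Brownian motion [8], and the errors in successive material balances are negatively correlated [9].

Earlier work on dependent observations does not determine this quantity. The information bounds of [10], [11] concern post-change laws that stay fixed as $\gamma\to\infty$. The optimality of CuSum in fractional noise [12] requires known post-change dynamics. Avenhaus and Jaech [9] solve a diversion game in correlated Gaussian noise, but with one decision at a fixed horizon. Cao et al. [13] construct sequential detectors for convex sets of signals that are near-optimal up to logarithmic factors. Such factors make up the whole answer for some of the noises below.

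We show that, for Gaussian noise with a regular spectrum, the adversary can inject an amount of the order of the largest excursion of the noise over a time $\gamma$, and no more. The lower bound rests on an information budget. Roughly, an attack that is short compared with $\gamma$ can be completed unnoticed if, for every $y$, the Kullback–Leibler divergence revealed up to $y$ time units before its end stays below $\log(\gamma/y)$. The adversary thus gains a new allowance at every time scale, and can exploit it by accelerating. For the slowly growing noises of Propositions III.3 and III.4, this budget gives the exact leading constant.

Several tools come from elsewhere. Entropy integrals for Gaussian suprema are due to Dudley [14] and Fernique [15]. The concave majorant in Proposition III.4 is the one that gives the ground state of the continuous random energy model of Bovier and Kurkova [16]. Davis and Monroe [17] hid a square-root signal in Brownian motion by randomizing its position. Our truncated second moment follows a method used for multiplicative chaos [18].

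Section II sets up the problem. Section III contains the results and examples, and Section IV concludes. Three lemmas are proved in the appendix.

## II. Quickest change detection in Gaussian noise

A *noise* is a centered Gaussian process $\{X_s,s\in\mathbb R\}$, not identically zero, with continuous paths, stationary increments and $X_0=0$. An *attack* with change time $t\ge0$ is a continuous nondecreasing path $A$ that vanishes on $(-\infty,t]$. The detector observes $Z=X+A$.

Let $\mathcal F_s$ be the $\sigma$-field on path space generated by $\{Z_r,r\le s\}$. A stopping rule is a $[0,\infty]$-valued function $T$ of $Z$ with $\{T<s\}\in\mathcal F_s$ for all $s$. Write $\mathbb E_A$ for expectation under the attack $A$, and $\mathbb E_\infty$ when there is no attack. The *minimax damage* is
$$
D(\gamma)=\inf_{T:\ \mathbb E_\infty[T]\ge\gamma}\ \sup_{t,A}\ \operatorname{ess\,sup}\mathbb E_A[A_T\mid\mathcal F_t],\tag{1}
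$$
where $A$ ranges over deterministic attacks with change time $t$. For $A_s=\mu(s-t)^+$, the payoff is drift times delay, as in [1].

Define $\overline D(\gamma)$ in the same way for an *informed* adversary, whose attack may depend on the entire path of $X$ and on private randomness. The value for an adversary with causal feedback lies between $D$ and $\overline D$. **Throughout, $\Delta(\gamma)$ stands for either $D(\gamma)$ or $\overline D(\gamma)/2$, and each statement about $\Delta$ holds for both.**

Put
$$
m(\tau)=\mathbb E\sup_{0\le s\le\tau}X_s,\qquad \sigma(\tau)=\sup_{0\le s\le\tau}\|X_s\|,
$$
where $\|\cdot\|$ is the $L^2$ norm. Both functions are positive, nondecreasing and subadditive, and $\sigma\le\sqrt{2\pi}\,m$.

We recall some facts from [19, Chs. 5 and 13]. If $S$ is the supremum of a bounded, separable, centered Gaussian family with variances at most $v^2$, then
$$
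\mathbb E e^{\lambda(S-\mathbb ES)}\le e^{\lambda^2v^2/2}.\tag{2}
$$
Hence, if the index set is a union of $n$ pieces, each with expected supremum at most $a$,
$$
\mathbb ES\le a+v\sqrt{2\log n}.\tag{3}
$$
In particular,
$$
m(b)\le m(a)+\sigma(b)\sqrt{2\log\lceil b/a\rceil}.\tag{4}
$$
The Sudakov–Fernique inequality says that decreasing the variances of all increments of such a family cannot increase $\mathbb ES$.

Let $\mathcal H_t$ be the closed span of the increments of $X$ on $(-\infty,t]$, with orthogonal projection $\Pi_t$. For $Y\in\mathcal H_\tau\ominus\mathcal H_0$ put $A^Y_s=\mathbb E[YX_s]$. By the Cameron–Martin formula, $X+A^Y$ has density $\exp(Y-\frac12\|Y\|^2)$ with respect to $X$. The Kullback–Leibler divergence on $\mathcal F_s$ is $\frac12\|\Pi_sY\|^2$. Let $\mathcal C(\tau)$ be the cone of those $Y$ for which $A^Y$ is nondecreasing on $[0,\tau]$, and define
$$
\rho(\tau)=\sup\{A^Y_\tau:\ Y\in\mathcal C(\tau),\ \|Y\|\le1\}.\tag{5}
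$$
This is the most that can be injected in time $\tau$ with divergence $1/2$. We have $\rho\le\sigma$, and $\rho$ is nondecreasing because an attack can be delayed.

We will construct attacks from representations
$$
X_s=\int_{\mathbb R}\langle g(s-r)-g(-r),dW_r\rangle+X'_s.\tag{6}
$$
Here $W$ is a Brownian motion in $\mathbb R^d$, the kernel $g$ is locally square integrable and vanishes on $(-\infty,0]$, and $X'$ is independent of $W$. A *profile* $u\in L^2((0,\tau];\mathbb R^d)$ defines $Y=\Pi_\tau\int_0^\tau\langle u(\tau-r),dW_r\rangle$. The argument of $u$ is the time remaining. Increments of $W$ after time $s$ are orthogonal to $\mathcal H_s$. Therefore $Y\perp\mathcal H_0$ and, for $0\le s,y\le\tau$,
$$
A^Y_s=\int_0^s\langle g(z),u(\tau-s+z)\rangle\,dz,\qquad \|\Pi_{\tau-y}Y\|^2\le\int_y^\tau|u|^2 .\tag{7}
$$

## III. The minimax damage

### A. Arbitrary noise

**Proposition III.1 (Bounds for every noise).** There is a universal $c\in(0,1)$ such that, for every noise and all $\gamma,\delta>0$,
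$$
\Delta(\gamma)\ge c\int_0^\infty\rho\big(c\gamma e^{-x^2}\big)\,dx,\tag{8}
$$
$$
\Delta(\gamma)\le m(\gamma)+9\sigma(\gamma),\tag{9}
$$
$$
\Delta(\gamma)\le m(\delta)+\big(\rho(2\gamma)+\sigma(\delta)\big)\Big(3+\sqrt{2\log(1+2\gamma/\delta)}\Big).\tag{10}
$$
Moreover,
$$
\lim_{\gamma\to\infty}\frac{\Delta(\gamma)}{\sqrt{2\log\gamma}}=\rho(\infty)\in[0,\infty].\tag{11}
$$

We use one lemma for each player. Both are proved in the appendix.

**Lemma III.1 (Information budget).** Let $0<\eta\le1/10$ and $0<\ell\le\gamma e^{-1/\eta^4}$. If $Y\in\mathcal C(\ell)$ satisfies
$$
\tfrac12\|\Pi_{\ell-y}Y\|^2\le\log(\gamma/y),\qquad 0<y\le\ell,\tag{12}
$$
then $\Delta(\gamma)\ge(1-6\eta)A^Y_\ell$.

For the detector, let $Q\subset[0,2\gamma]$ be countable with $0\in Q$. For $s\in Q$ let $L_s(Z)=\int Z\,d\nu_s$, where $\nu_s$ is a finite signed measure on $[0,s]$. Put
$$
N^t_s=L_s(X)-\Pi_tL_s(X),\qquad m_L=\mathbb E\sup_{s\in Q}N^0_s,\qquad \sigma_L=\sup_{s\in Q}\|N^0_s\|.
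$$
Assume that $h=m_L+2\sigma_L$ is finite, and define
$$
T=2\gamma\wedge\inf\Big\{s\in Q:\ \sup_{r\in\mathbb Q\cap[0,s]}\big(L_s(Z)-\mathbb E_\infty[L_s(Z)\mid\mathcal F_r]\big)>h\Big\}.\tag{13}
$$
For Brownian noise and $L_s(Z)=Z_s$, the statistic is the CuSum $Z_s-\inf_{0\le r\le s}Z_r$.

**Lemma III.2 (CuSum of prediction errors).** The rule (13) has the following properties.

(i) $\mathbb E_\infty[T]\ge\gamma$.

(ii) Under any attack with change time $t$, informed or not, almost surely $L_s(A)+N^t_s\le h$ for all $s\in Q\cap[t,T)$.

(iii) If $Q$ is dense in $[0,2\gamma]$ and $L_s(A)\ge A_s$ for all attacks and all $s\in Q$, then $\Delta(\gamma)\le m_L+3\sigma_L$.

*Proof of Proposition III.1:* For (8), take $\eta=1/10$, $\ell=\gamma e^{-1/\eta^4}$ and $\tau_j=\ell e^{1-2^j}$ for $j\ge0$. Choose an element of $\mathcal C(\tau_j)$ of norm at most one that injects at least $\rho(\tau_j)/2$. Delay it so that it ends at time $\ell$, and call the result $Y_j$. Put
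$$
Y=\tfrac13\sum_{j=0}^n2^{j/2}Y_j\in\mathcal C(\ell).
$$
We have $\Pi_{\ell-y}Y_j=0$ unless $\tau_j>y$, and in that case $2^j\le\log(\gamma/y)$. Summing a geometric series gives $\|\Pi_{\ell-y}Y\|\le\sqrt{2\log(\gamma/y)}$. Lemma III.1, with $n\to\infty$, yields
$$
\Delta(\gamma)\ge\frac1{15}\sum_{j\ge0}2^{j/2}\rho(\tau_j)\ge\frac1{15}\int_0^\infty\rho(\ell e^{-x^2})\,dx .
$$
For the last step, split the integral at the points $\sqrt{2^j-1}$.

For (9), take $Q$ dense and $L_s(Z)=Z_s$. Then $\sigma_L\le\sigma(2\gamma)\le2\sigma(\gamma)$, and $m_L\le m(2\gamma)$ by Sudakov–Fernique. Apply Lemma III.2(iii) and (4).

For (10) we use convex separation, as in [13]. Fix $R>\rho(2\gamma)$ and $0<\tau\le2\gamma$. The set
$$
B=\{A^Y|_{[0,\tau]}:\ Y\in\mathcal H_\tau\ominus\mathcal H_0,\ \|Y\|\le1\}
$$
is convex. It is compact in $C[0,\tau]$, by equicontinuity and weak compactness of the unit ball. By (5), it is disjoint from the closed convex set of attacks with $A_\tau=R$. So there is a signed measure $\nu^\tau$ on $[0,\tau]$ with $\int A\,d\nu^\tau\ge R$ on the latter set and $\int A\,d\nu^\tau\le R$ on $B$. It follows that $\int A\,d\nu^\tau\ge A_\tau$ for every attack, and that $\|(I-\Pi_0)\int X\,d\nu^\tau\|\le R$.

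Set $\nu^0=0$. For $s$ in a dense set $Q$, let $\tau=\delta\lfloor s/\delta\rfloor$ and
$$
L_s(Z)=\int Z\,d\nu^\tau+Z_s-Z_\tau .
$$
Then $L_s(A)\ge A_s$ and $\sigma_L\le R+\sigma(\delta)$. On each grid interval, the expected supremum of $N^0$ is at most $m(\delta)$. Now (3) and Lemma III.2(iii) give (10) as $R\downarrow\rho(2\gamma)$.

Letting $\gamma\to\infty$ and then $\delta\to0$ in (10) gives the upper bound in (11). For the lower bound, fix $\ell$ and $Y\in\mathcal C(\ell)$ with $\|Y\|\le1$. For every $\eta$, Lemma III.1 applies to $\sqrt{2\log(\gamma/\ell)}\,Y$ once $\gamma$ is large. ∎

### B. Regular spectra

Every noise has a symmetric spectral measure $F$ with $\int F(d\lambda)/(1+\lambda^2)<\infty$ and
$$
\mathbb E X_s^2=\frac1{2\pi}\int\frac{|e^{i\lambda s}-1|^2}{\lambda^2}\,F(d\lambda).\tag{14}
$$
Let $f$ be the density of its absolutely continuous part, so that $f\equiv1$ for Brownian motion. For $\theta>0$ put
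$$
M(s)=\Big(\frac1\pi\int\frac{f(x/s)^{-\theta}}{1+x^2}\,dx\Big)^{-1/\theta}.\tag{15}
$$
If $M(1)>0$, then $M(s)>0$ for every $s>0$. We call the noise *regular* if, for some $\theta>0$ and $K<\infty$,
$$
M(1)>0\quad\text{and}\quad sF([-1/s,1/s])\le KM(s)\ \text{ for all }s\ge1 .\tag{16}
$$
This condition compares two averages of the spectrum, as Muckenhoupt's condition does, but only around frequency zero. It allows spectral lines and zeros elsewhere.

**Proposition III.2 (Damage and the maximum of the noise).** For a regular noise and $\gamma\ge3$,
$$
\Delta(\gamma)\asymp m(\gamma)\asymp I(\gamma):=\int_0^{\sqrt{\log\gamma}}\sigma\big(\gamma e^{-x^2}\big)\,dx,\tag{17}
$$
where $\asymp$ denotes equality up to factors that depend only on the noise.

**Proposition III.3 (Three regimes).** Suppose that $M(1)>0$ for some $\theta>0$. Suppose also that $F$ is absolutely continuous near zero, with $f(\lambda)\sim\kappa|\lambda|^\alpha$ as $\lambda\to0$ for some $\kappa>0$ and $\alpha>-1$. Then the noise is regular and, as $\gamma\to\infty$,
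$$
\begin{array}{ll}
\Delta(\gamma)=\Theta\big(\gamma^{(1-\alpha)/2}\big), & \text{if } \alpha<1,\\[2pt]
\Delta(\gamma)\sim\sqrt{2\kappa/\pi}\,\log\gamma, & \text{if } \alpha=1,\\[2pt]
\Delta(\gamma)\sim\rho(\infty)\sqrt{2\log\gamma}\ \text{ with }0<\rho(\infty)<\infty, & \text{if } \alpha>1.
\end{array}\tag{18}
$$

The next lemma, proved in the appendix, turns spectral information into nondecreasing attacks.

**Lemma III.3 (Attacks from the spectrum).** Assume that $M(1)>0$.

(i) For all $\tau>0$, $\rho(\tau)^2\ge c_\theta\int_0^\tau M(s)\,ds$, where $c_\theta>0$ depends only on $\theta$.

(ii) Suppose also that $f(\lambda)\sim\kappa|\lambda|$ at zero and $\inf_{s\ge1}sM(s)>0$. For each $a<\sqrt{2\kappa/\pi}$ there is $s_0$ with the following property. For every $\ell>s_0$, some $Y\in\mathcal C(\ell)$ has $A^Y_\ell=a\log(\ell/s_0)$ and $\frac12\|\Pi_{\ell-y}Y\|^2\le\log(\ell/y)$ for $0<y\le\ell$. Here $a$ is taken positive.

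*Proof of Proposition III.2:* Let $C$ denote constants that depend on the noise. By (14), (16) and Lemma III.3(i),
$$
\sigma(\tau)^2\le\frac2\pi\int\min(\tau^2,\lambda^{-2})\,F(d\lambda)=\frac4\pi\int_0^\tau sF([-1/s,1/s])\,ds\le C\big(1+\rho(\tau)^2\big).
$$
The lemma also gives $\rho(c)>0$, with $c$ as in (8). By subadditivity, $\sigma(\tau)\le C\sigma(c\tau)\le C\rho(c\tau)$ for $\tau\ge1$. Hence (8) gives $I\le C\Delta$, while (9) gives $\Delta\le Cm$.

To close the chain, apply (4) along $\tau_j=\gamma e^{1-2^j}$:
$$
m(\gamma)\le m(1)+2\sum_{j:\ \tau_j\ge1}2^{j/2}\sigma(\tau_j).
$$
For $j\ge1$, the $j$th summand is at most four times the part of $I(\gamma)$ over $[\sqrt{2^{j-1}-1},\sqrt{2^j-1}]$. Also $\sigma(\gamma)\le3\sigma(\gamma/e)\le3I(\gamma)$ and $m(1)\le C\sigma(1)\le CI(\gamma)$. Thus $m\le CI$. ∎

*Proof of Proposition III.3:* Decrease $\theta$ so that $\theta|\alpha|<1$. Choose $\lambda_0$ with $f\asymp|\lambda|^\alpha$ on $0<|\lambda|\le\lambda_0$. In the integral in (15), the range $|x|\le\lambda_0s$ contributes $O(s^{\alpha\theta})$ and the rest contributes $O(1/s)$. Therefore
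$$
\inf_{s\ge1}s^\alpha M(s)>0.\tag{19}
$$
Since $sF([-1/s,1/s])=O(s^{-\alpha})$, the noise is regular.

If $\alpha<1$, then (14) gives $\sigma(\tau)^2\asymp\tau^{1-\alpha}$ for $\tau\ge1$, and (17) applies. If $\alpha>1$, then $\sigma$ is bounded, so $0<\rho(\infty)<\infty$ and (11) applies.

Let $\alpha=1$. The lower bound follows from (19), Lemma III.3(ii) and Lemma III.1 with $\ell=\gamma e^{-1/\eta^4}$. For the upper bound, (14) gives $\mathbb EX_s^2\sim(2\kappa/\pi)\log s$. Let $\bar X$ be the average of $X$ over $[0,\gamma]$. Uniformly in $s\in[0,\gamma]$,
$$
\|X_s-\bar X\|^2=\frac1\gamma\int_0^\gamma\|X_s-X_r\|^2dr-\frac1{2\gamma^2}\int_0^\gamma\!\!\int_0^\gamma\|X_r-X_{r'}\|^2dr\,dr'\le\Big(\frac\kappa\pi+o(1)\Big)\log\gamma .
$$
Apply (3) to $X-\bar X$ on unit intervals. This gives $m(\gamma)\le(\sqrt{2\kappa/\pi}+o(1))\log\gamma$, and (9) finishes the proof. ∎

**Remark III.1.** Some hypothesis is needed in (17). Let $X_s=W_s+\xi s$ with $\xi$ an independent standard normal variable. Then $m(\gamma)=\Theta(\gamma)$. However, $\xi\in\mathcal H_0$, so Lemma III.2 gives $\Delta(\gamma)=O(\sqrt\gamma)$.

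### C. Fading noise

We call a noise *fading* if (6) holds with $X'=0$ and every coordinate of $g$ is nonnegative and nonincreasing on $(0,\infty)$. The class contains Brownian motion, fractional Brownian motion with Hurst index $H<1/2$, and Ornstein–Uhlenbeck noise. It is closed under finite independent sums. Put
$$
V(\tau)=\int_0^\tau|g|^2,\qquad v(x)=V(\gamma)-V(\gamma e^{-x}),\quad x\ge0 .
$$
Let $\hat v$ be the least concave majorant of $v$ on $[0,\infty)$, with right derivative $\hat v'$. Define
$$
G(\gamma)=\int_0^\infty\sqrt{2\hat v'(x)}\,dx,\qquad \varepsilon(\gamma)=\frac{\sqrt{2V(\gamma)}}{G(\gamma)}.\tag{20}
$$

**Proposition III.4 (Explicit formula).** For every fading noise and every $\gamma>0$, $G(\gamma)$ is finite, $\varepsilon=\varepsilon(\gamma)\le1$, and
$$
\max\{c_0,\ 1-10\varepsilon^{1/3}\}\le\frac{\Delta(\gamma)}{G(\gamma)}\le1+12\varepsilon,\tag{21}
$$
where $c_0>0$ is universal. If $V$ is slowly varying at infinity, then $\varepsilon(\gamma)\to0$ and
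$$
D(\gamma)\sim m(\gamma)\sim G(\gamma),\qquad \overline D(\gamma)\sim2G(\gamma).
$$

*Proof of Proposition III.4:* Write $V=V(\gamma)$, $G=G(\gamma)$ and $y_x=\gamma e^{-x}$.

*The profile.* Almost everywhere, $v'(x)=y_x|g(y_x)|^2\le V$. Hence $\hat v(0)=0$, $\hat v'\le V$ and $\hat v(\infty)=V$. It follows that
$$
G\ge V\sqrt{2/\hat v'(0)},\qquad\text{so that}\qquad \varepsilon^2\le\hat v'(0)/V\le1.\tag{22}
$$
The function $\hat v$ is affine near each point where $\hat v>v$. Since $v<V$ everywhere, $\hat v$ cannot have a first point at which it equals $V$. Thus $\hat v'>0$.

Let $b=\sqrt{\hat v'/2}$, and let $\omega$ be the measure on $(0,\infty)$ with $\omega((x,\infty))=b(x)$. It is carried by the contact set $\{\hat v=v\}$, and $G=\int2x\,\omega(dx)$. Define
$$
u(y_x)=g(y_x)/b(x),\qquad J(x)=\int_{y_x}^\gamma|u|^2=\int_0^xb^{-2}\,dv .
$$
The coordinates of $u$ are nonnegative and nonincreasing on $(0,\gamma]$. Since $b$ varies only on the contact set, integration by parts gives
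$$
2x-J(x)=\int_0^xb^{-2}\,d(\hat v-v)=\frac{\hat v(x)-v(x)}{b(x)^2}\ge0,\tag{23}
$$
with equality at contact points. Consequently,
$$
\int_0^\gamma\langle g,u\rangle=\int b\,dJ=\int J\,d\omega=G .
$$

*Lower bound.* Let $\ell=\gamma e^{-1/\eta^4}$ and $0<\delta<\ell$, and use the profile $u(y\vee\delta)$ on $(0,\ell]$. It is nonnegative and nonincreasing, so (7) gives $Y\in\mathcal C(\ell)$. By (23), it satisfies (12). Cauchy–Schwarz gives $\int_\ell^\gamma\langle g,u\rangle\le\sqrt{2V}\eta^{-2}$. Lemma III.1, with $\delta\to0$, now yields
$$
\Delta(\gamma)\ge(1-6\eta)\big(G-\sqrt{2V}\,\eta^{-2}\big).
$$
In particular $G<\infty$, by (9). If $\varepsilon^{1/3}\le1/10$, take $\eta=\varepsilon^{1/3}$ to obtain $\Delta\ge(1-10\varepsilon^{1/3})G$. Otherwise that inequality is trivial.

The profile $g$ shows that $\rho(\tau)\ge\sqrt{V(\tau)}$. Since $V(\cdot)$ is concave, (8) bounds $\Delta$ below by a universal multiple of $\sqrt{2V}=\varepsilon G$. The two lower bounds together give $\Delta\ge c_0G$.

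*Upper bound.* Suppose a kernel $k$ vanishes on $(-\infty,a]$ and has nonnegative nonincreasing coordinates on $(a,\infty)$. Since $(p-q)^2\le p^2-q^2$ for $p\ge q\ge0$,
$$
\int_{\mathbb R}|k(y+\delta)-k(y)|^2dy\le2\int_a^{a+\delta}|k|^2.\tag{24}
$$
In particular $\sigma(\gamma)\le\sqrt{2V}$.

Let $\xi^x$ be the stationary moving average of $W$ with kernel $u\mathbf 1_{(y_x,\gamma]}$. We have $g\mathbf 1_{(0,\gamma]}=\int u\mathbf 1_{(y_x,\gamma]}\,\omega(dx)$. Hence, in $L^2$,
$$
X_s=\int(\xi^x_s-\xi^x_0)\,\omega(dx)+R_s,
$$
where $R$ has kernel $g\mathbf 1_{(\gamma,\infty)}$. In what follows, suprema may be taken over finite subsets of $[0,\gamma]$.

By (24), increments of $R$ over a time $\delta$ have variance at most $2V\delta/\gamma$. Comparison with Brownian motion gives $\mathbb E\sup R\le\sqrt{2V}$.

Let $x$ be a contact point. Then $\xi^x$ has variance $2x$. For $x'>x$, (23) gives
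$$
|u(y_x)|^2(y_x-y_{x'})\le J(x')-J(x)\le2(x'-x),
$$
so $|u(y_x)|^2\le2/y_x$. By (24), increments of $\xi^x$ have variance at most $4\delta/y_x$. Its expected supremum on an interval of length $y_x$ is therefore at most $2$. By (3),
$$
\mathbb E\sup\xi^x\le2+2\sqrt{x\log\lceil e^x\rceil}\le2x+3 .
$$
Integrating against $\omega$ gives
$$
m(\gamma)\le G+3b(0)+\sqrt{2V}\le G+3\sqrt{2V}.
$$
With (9), this proves the upper bound in (21). It also shows that $m\sim G$ whenever $\varepsilon\to0$.

*Slow variation.* Fix $x_0$. For $x\le x_0$ we have $v'(x)\le2\big(V(y_x)-V(y_x/2)\big)=o(V)$ uniformly. For $x>x_0$ we have $v(x)/x\le V/x_0$. Hence $\hat v'(0)=\sup_xv(x)/x=o(V)$, and (22) gives $\varepsilon\to0$. ∎

**Remark III.2 (Covert constant drifts).** Let $n(\gamma)$ be Lorden's optimal delay for a known constant drift $\mu=\mu(\gamma)$. Suppose that $\mu\gamma/\sigma(\gamma)\to\infty$ along a sequence. Use (13) with $L_s(Z)=Z_s$ and $Q=\{2\gamma i/k:0\le i\le k\}$ for a fixed $k$. Then $h=O(\sigma(\gamma))$.

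Apply Lemma III.2(ii) at a grid point in $[t+2\gamma/k,t+4\gamma/k]$, if there is one, and recall that $T\le2\gamma$. This gives $n(\gamma)\le4\gamma/k+o(\gamma)$, and so $n(\gamma)=o(\gamma)$.

A drift that is covert in the sense of [1] therefore has damage $\mu n(\gamma)=O(\sigma(\gamma))$. This is $o(D(\gamma))$ when $\alpha\ge1$ in Proposition III.3, and when $V$ is slowly varying in Proposition III.4.

**Remark III.3.** Propositions III.2 and III.4 also hold if observation starts at time zero. The proof of Lemma III.1 is unchanged. The proof of (9) applies with $\mathcal H_t$ replaced by the span of $\{X_r,0\le r\le t\}$.

### D. Examples

If $y|g(y)|^2$ is nondecreasing, then $v$ is concave. The profile then satisfies $|u(y)|=\sqrt{2/y}$ almost everywhere, whatever the kernel, and
$$
G(\gamma)=\int_0^\gamma|g(y)|\sqrt{2/y}\,dy .
$$
Table I lists three cases.

| Noise | $g(y)$ | $G(\gamma)$ | $\varepsilon(\gamma)$ |
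|---|---|---|---|
| Brownian | $1$ | $2\sqrt{2\gamma}$ | $1/2$ |
| Fractional, $H<1/2$ | $y^{H-1/2}$ | $\sqrt2\,\gamma^H/H$ | $\sqrt{H/2}$ |
| Logarithmically correlated | $(1+y)^{-1/2}$ | $2\sqrt2\,\operatorname{arsinh}\sqrt\gamma$ | $\sim(\log\gamma)^{-1/2}$ |

*Table I. The formula (20) for three fading noises.*

The first row shows that the square-root law of [1] survives arbitrary unknown attacks, including informed ones. In the second row, the formula becomes exact as $H\to0$. The third gives $D(\gamma)\sim\sqrt2\log\gamma$. Fractional Brownian motion with $H>1/2$ is covered by (18) with $\alpha=1-2H$, so long memory raises the damage to $\Theta(\gamma^H)$.

The majorant produces a phase transition. Consider a fading noise with bounded $g$ and $V(\tau)\sim(\log\tau)^p$, where $p>0$, and put $L=\log\gamma$. Then $v(Lx)/L^p\to1-(1-x)_+^p$ uniformly. The majorants also converge uniformly, and their derivatives converge almost everywhere.

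The square roots of these derivatives are bounded in $L^2[0,2]$, so their integrals over $[0,2]$ converge. The range $x>2L$ contributes $o(1)$ to (20), because $\int_x^{x+1}\hat v'\le V(\gamma e^{-x})$. Therefore
$$
D(\gamma)\sim(\log\gamma)^{(p+1)/2}\times
\begin{cases}
\sqrt2, & p\le1,\\[2pt]
2\sqrt{2p}/(p+1), & p\ge1 .
\end{cases}
$$

## IV. Conclusion

For regular Gaussian noise and for fading noise, the minimax damage has the order of the expected maximum of the noise over a time equal to the AT2FA. The square-root law is the Brownian case. For the slowly growing noises treated here, we obtained the leading constant and showed that an informed adversary gains exactly a factor of two.

We have not determined the leading constant in the power-law regime. We have also not found where an adversary with causal feedback lies between $D$ and $\overline D$. The universal constants were not optimized.

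## Appendix

*Proof of Lemma III.1:* Replace $Y$ by $\sqrt{1-2\eta}\,Y$ and put $a=A^Y_\ell$. Since $\sqrt{1-2\eta}\,(1-4\eta)\ge1-6\eta$, it suffices to show that $\Delta(\gamma)\ge(1-4\eta)a$.

*Step 1: a randomly placed attack is nearly invisible.* Let $Y^t\in\mathcal H_{t+\ell}\ominus\mathcal H_t$ be $Y$ delayed by $t$. Time shifts are continuous in $L^2$, so we may take versions measurable in $t$. Put $w=\eta\gamma\ge\ell$ and
$$
\Lambda_t=e^{Y^t-\|Y\|^2/2},\qquad \Lambda=\frac1w\int_0^w\Lambda_t\,dt .
$$
For integers $n\ge\eta^{-4}$, let $\xi^t_n=\Pi_{t+\ell-\gamma e^{-n}}Y^t$. By (12), its variance $v_n$ is at most $2(1-2\eta)n$. Define
$$
E_t=\{\xi^t_n\le v_n+\eta n\text{ for all }n\ge\eta^{-4}\},\qquad \tilde\Lambda=\frac1w\int_0^w\Lambda_t\mathbf 1_{E_t}\,dt .
$$
Under the density $\Lambda_t$, the variable $\xi^t_n$ has mean $v_n$. Hence
$$
1-\mathbb E\tilde\Lambda\le\sum_{n\ge\eta^{-4}}e^{-\eta^2n/4}\le8\eta^{-2}e^{-1/(4\eta^2)}\le\eta^2/3 .
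$$

If $|t-t'|\ge\ell$, then $\Lambda_t$ and $\Lambda_{t'}$ are independent. If $r=t-t'\in(0,\ell)$, take $n=\lceil\log(\gamma/r)\rceil$. Both $Y^{t'}$ and $\xi^t_n$ lie in $\mathcal H_{t+\ell-\gamma e^{-n}}$, and $Y^t-\xi^t_n$ is independent of that space. Therefore
$$
\mathbb E[\Lambda_{t'}\Lambda_t\mathbf 1_{E_t}]\le\mathbb E\big[\Lambda_{t'}e^{\xi^t_n-v_n/2};\ \xi^t_n\le v_n+\eta n\big]\le e^{(1-\eta)n}\le e(\gamma/r)^{1-\eta}.
$$
Integrating over $t$ and $t'$ gives
$$
\mathbb E\tilde\Lambda^2\le1+\frac{2e}{w}\int_0^\ell(\gamma/r)^{1-\eta}dr\le1+2e\eta^{-2}e^{-1/\eta^3}\le1+\eta^2/3 .
$$
Consequently,
$$
\mathbb E(1-\Lambda)^+\le\|1-\tilde\Lambda\|\le\eta.\tag{25}
$$

*Step 2: deterministic attacks.* Let $\mathbb E_\infty[T]\ge\gamma$. As in [10], there is $t_0\in\{0,2w,4w,\dots\}$ such that $E=\{T\ge t_0\}$ has positive probability and
$$
\mathbb P_\infty(T\ge t_0+2w\mid E)\ge1-2\eta .
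$$
Otherwise we would have $\mathbb E_\infty[T]<2w\sum_{i\ge0}(1-2\eta)^i=\gamma$.

Let $P=\mathbb P_\infty(\cdot\mid E)$. Let $U$ be independent and uniform on $[t_0,t_0+w]$, and put $B^t_s=A^Y_{s-t}$. Write $P^\pm$ for the law of $X\pm B^U$ when $X$ has law $P$. The density of $P^+$ with respect to $P$ is $\Lambda$ delayed by $t_0$, which is independent of $E\in\mathcal F_{t_0}$. By (25) and symmetry, both $P^+$ and $P^-$ are within $\eta$ of $P$ in total variation.

Thus $P^+(T\ge t_0+2w)\ge1-3\eta$. Since $P^+$ is a mixture, there is a fixed $t\in[t_0,t_0+w]$ for which
$$
P\big(T(X+B^t)\ge t+\ell\big)\ge1-3\eta .
$$
This event depends only on the path up to $t+\ell$. It is therefore unchanged when $B^t$ is replaced by $A_s=B^t_{s\wedge(t+\ell)}$, which is an attack with change time $t_0$. Hence $\mathbb E_A[A_T\mid E]\ge(1-3\eta)a$, and $D(\gamma)\ge(1-3\eta)a$.

*Step 3: informed attacks.* Let $K(x,\cdot)$ be the conditional law of $U$ given $X-B^U=x$, with $X$ of law $P$. If $x$ has law $P^-$ and $U'$ is drawn from $K(x,\cdot)$, then $x+2B^{U'}$ has law $P^+$. If $x$ has law $P$ instead, the law of $x+2B^{U'}$ is within $\eta$ of $P^+$, and so within $2\eta$ of $P$.

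On $E$, the informed adversary draws $U'$ from $K(X,\cdot)$ and injects $2B^{U'}_{s\wedge(U'+\ell)}$. This attack is completed with conditional probability at least $1-4\eta$. Hence $\overline D(\gamma)\ge2(1-4\eta)a$. ∎

*Proof of Lemma III.2:* (i) We use Lévy's reflection argument. Restrict to finitely many pairs $(r,s)$. If some $N^r_s$ exceeds $h$, select the largest such $r$, and then the smallest such $s$.

The event that a given pair $(r,s)$ is selected depends only on variables orthogonal to $\mathcal H_r$. The variable $N^0_s-N^r_s\in\mathcal H_r$ is independent of this event, and is nonnegative with probability at least $1/2$. Exhausting the pairs and using (2), we obtain
$$
\mathbb P_\infty(T<2\gamma)\le2\,\mathbb P\big(\sup_QN^0_s>h\big)\le2e^{-2}<\tfrac12 .
$$

(ii) For rational $r\le t$, the prediction in (13) uses only data on which $Z=X$. So for $s\in Q\cap[t,T)$ we have $L_s(A)+N^r_s\le h$. Let $r\uparrow t$, or take $r=0$ if $t=0$. Continuity of $X$ and martingale convergence give $N^r_s\to N^t_s$ almost surely.

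(iii) The family $N^t$ is independent of $\mathcal F_t$. Its variances are at most $\sigma_L^2$, and $\mathbb E\sup_Q(-N^t_s)\le m_L$ by Sudakov–Fernique. By (ii), continuity of $A$ and $N^t_0=0$, we have $A_T\le h+\sup_Q(-N^t_s)$. This gives $\overline D(\gamma)\le2m_L+2\sigma_L$.

Now let $A$ be deterministic and $x>0$. The event $\{A_T>h+x\}$ is the union of the nested events $\{T>s\}$ over those $s\in Q$ with $A_s>h+x$. By (ii), each has conditional probability at most $\mathbb P(N^t_s<-x)$. So $(A_T-h)^+$ is conditionally dominated in law by the positive part of a centered normal variable with variance $\sigma_L^2$. Hence $D(\gamma)\le h+\sigma_L$. ∎

*Proof of Lemma III.3:* Both $f$ and $f^{-\theta}$ are integrable against $d\lambda/(1+\lambda^2)$, so $\log f$ is too. We use the classical spectral factorization [20]. There is a zero-free analytic function $\phi$ on $\operatorname{Re}z>0$, positive on the positive axis, with
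$$
\log|\phi(z)|^2=\frac1\pi\int\frac{\operatorname{Re}z}{|z-i\lambda|^2}\log f(\lambda)\,d\lambda .\tag{26}
$$
Its boundary values satisfy $|\phi(i\lambda)|^2=f(\lambda)$, and $\phi(z)/(1+z)$ is the Laplace transform of a real $g_0\in L^2(0,\infty)$.

The kernel $g(y)=g_0(y)+\int_0^yg_0$ has Laplace transform $\phi(z)/z$. By Plancherel's theorem and (14), $X$ can be realized as in (6) with this kernel, with $X'$ carrying the singular part of $F$.

For $\operatorname{Re}\zeta\ge1$ and real $x$, we have $\operatorname{Re}\zeta/|\zeta-ix|^2\le5|\zeta|^2/(1+x^2)$. Put $\phi_s(\zeta)=\sqrt s\,\phi(\zeta/s)$. Jensen's inequality in (26) gives
$$
|\phi_s(\zeta)|^{-1}\le(5|\zeta|^2)^{1/(2\theta)}\big(sM(s)\big)^{-1/2},\qquad\operatorname{Re}\zeta\ge1 .
$$

Fix a smooth $\psi$, compactly supported in $(0,2)$ and nondecreasing on $[0,1]$, with $\psi(1)=1$. Its Laplace transform $\mathcal L\psi$ decays faster than any power in the right half-plane. Thus
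$$
\Big|\frac{\zeta\,\mathcal L\psi(\zeta)}{\phi_s(\zeta)}\Big|\le\frac{C_\theta}{|\zeta|^2\sqrt{sM(s)}},\qquad\operatorname{Re}\zeta\ge1.\tag{27}
$$
By inversion on $\operatorname{Re}\zeta=1$, the function inside the modulus is the Laplace transform of a real function $q_s$ supported on $[0,\infty)$. It satisfies $|q_s|\le C_\theta'(sM(s))^{-1/2}$ on $[0,1]$.

Comparing transforms shows that the convolution of $g$ with $s^{-1/2}q_s(\cdot/s)$ is $\psi(\cdot/s)$. By (7), the profile
$$
u_s(y)=s^{-1/2}q_s(1-y/s)\,\mathbf 1_{(0,s]}(y)
$$
generates a nondecreasing attack of size one on any horizon $\tau\ge s$.

(i) Fix $s\in[\tau/2,\tau]$. Put $s_n=2^{-n}s$, $a_n=s_nM(s_n)$ and $u=\sum_{n=0}^Na_nu_{s_n}$. This profile injects $\sum a_n$, and
$$
\int|u|^2\le C_\theta'^2\sum_{n,k}2^{-|n-k|/2}\sqrt{a_na_k}\le6C_\theta'^2\sum_na_n .
$$
Hence $\rho(\tau)^2\ge(6C_\theta'^2)^{-1}\sum_{n\ge0}s_nM(s_n)$. Integrating against $ds/s$ over $[\tau/2,\tau]$ proves (i).

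(ii) As $s\to\infty$, the function $\log(sf(x/s))$ converges to $\log(\kappa|x|)$ in $L^1(dx/(1+x^2))$. Indeed, for a small fixed $\lambda_0$, their difference is uniformly bounded on $|x|\le\lambda_0s$ and tends to zero pointwise. The remaining range contributes $O(s^{-1}\log s)$. By (26), it follows that $\phi_s(\zeta)\to\sqrt{\kappa\zeta}$.

Dominated convergence, using (27), shows that $q_s$ converges uniformly on $[0,1]$ to
$$
q(r)=\int_0^r\frac{\psi'(z)}{\sqrt{\pi\kappa(r-z)}}\,dz\ge0 .
$$
Fubini's theorem gives $\int_0^1q(1-z)z^{-1/2}dz=\sqrt{\pi/\kappa}$.

Choose $\delta>0$ with $a(\sqrt{\pi/\kappa}+2\delta)\le\sqrt2$. Then choose $s_0$ such that $|q_s|\le q+\delta$ on $[0,1]$ for all $s\ge s_0$. The bounded profile $u=a\int_{s_0}^\ell u_s\,ds/s$ generates a nondecreasing attack of size $a\log(\ell/s_0)$. Substituting $z=y/s$ gives
$$
|u(y)|\le\frac a{\sqrt y}\int_0^1\frac{q(1-z)+\delta}{\sqrt z}\,dz\le\sqrt{2/y}.
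$$
The required bound on $\|\Pi_{\ell-y}Y\|$ follows from (7). ∎
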